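# One Likelihood Ratio: A Short Proof of the Branch Dichotomy for OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion denoiser can flag out-of-distribution (OOD) inputs through its reconstruction error or through its posterior covariance, and the two scores can disagree. The branch dichotomy theorem of Javid, Shoushtari, and González-Prelcic (2026) exhibits this for two parallel Gaussian sheets tested against their midplane. We give a shorter, self-contained proof of the full theorem. It rests on one identity: the posterior variance across the sheets is a constant times the squared OOD-to-ID likelihood ratio. The spectral gap then becomes the average of a nonnegative function, and the normalized reconstruction gap becomes the average of a function that increases with the signal-to-noise ratio. The same proof replaces the theorem's two reconstruction thresholds by a single sharp one.

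## 1 Introduction

An OOD detector is useful only if it ranks unfamiliar inputs above in-distribution (ID) inputs. Diffusion models offer several candidate scores, among them reconstruction error (Graham et al., 2023) and the leading eigenvalues of the posterior covariance (Shoushtari et al., 2026). Exactly solvable models help explain when each score gives the right ranking.

Javid et al. (2026, Theorem 1) motivate their detector DUO with such a model, in which ID data occupy two parallel sheets and OOD data lie halfway between them. They prove that reconstruction ranks the two laws backwards under strong noise and correctly under weak noise. The covariance spectrum, subject to an eigenvalue cutoff, ranks them correctly at every interior noise level. Their proof, the only one we know of, treats the ID and OOD averages separately. To compare them, it establishes an inequality for shifted Gaussians by differentiation and then integrates it over the level sets of the posterior variance.

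Our starting point is that this comparison can be skipped, because the posterior variance is itself a power of the likelihood ratio between the two noisy laws. Once each gap is written as a single OOD expectation, its sign can be read from the integrand. The contributions of this note are:

- We prove the spectral half of the theorem by a pointwise sign check, which treats the trace and all top-$K$ scores together and needs no Gaussian comparison or level sets.
- We prove the reconstruction half from one monotone integrand, which also shows that the gap changes sign exactly once.

## 2 Background and problem setup

**Two-sheet model.** We use the model as formalized by Javid et al. (2026, Appendix C.1). Let $W\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has rank $r<d$, and let $e_b$ be a unit vector with $\Sigma e_b=0$. For a sheet separation $\omega=2m>0$, the clean and noisy samples are
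$$
X_1=W+mSe_b,\qquad X_t=\alpha_tX_1+\beta_tX_0,\qquad X_0\sim\mathcal N(0,I_d),
$$
with $W,S,X_0$ independent. Under the ID law $p$, the label $S$ is uniform on $\{-1,1\}$. Under the OOD law $q$, it is $0$. The corresponding densities of $X_t$ are $p_t$ and $q_t$. All noise levels are *interior*, meaning $\alpha_t,\beta_t>0$. We set
$$
\zeta_t=\frac{\omega\alpha_t}{\beta_t},\qquad a=\frac{\zeta_t}{2},\qquad U=\frac{e_b^\top X_t}{\beta_t},\qquad Y=(I_d-e_be_b^\top)X_t .
$$
The within-sheet posterior covariance is $C_t=\operatorname{Cov}[W\mid Y]$. It is nonrandom because $(W,Y)$ is jointly Gaussian, and $C_te_b=0$ because $e_b^\top W=0$.

**Scores and gaps.** Every input is scored with the ID posterior. Write $D_p=\mathbb E_p[X_1\mid X_t]$ and $\Gamma_p=\operatorname{Cov}_p[X_1\mid X_t]$, both regarded as functions of $X_t$. For $1\le K\le d$, let $\mathcal S_K=\lambda_1+\dots+\lambda_K$ be the sum of the $K$ largest eigenvalues of a symmetric matrix, and let $\mathcal S_0=0$. The two gaps are
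$$
\begin{aligned}
\Delta_{\mathrm{MSE}}(t)&=\mathbb E_q\|X_1-D_p\|_2^2-\mathbb E_p\|X_1-D_p\|_2^2,\\
\Delta_{\mathrm{spec}}(t)&=\mathbb E_q\,\mathcal S_K(\Gamma_p)-\mathbb E_p\,\mathcal S_K(\Gamma_p),
\end{aligned}
$$
where the expectations run over both the clean sample and the noise. A positive gap is the desired ranking. The choice $K=d$ gives the trace.

## 3 Branch variance as a likelihood ratio

The noisy ID density is the arithmetic mean of the densities of the two noisy sheets. The noisy OOD density is proportional to their geometric mean. By Bayes' rule, the posterior variance of $S$ is the square of the geometric mean divided by the square of the arithmetic mean. The next proposition records the result.

**Proposition 1 (Variance identity).** *Let $L=p_t(X_t)/q_t(X_t)$ and $\kappa=m^2e^{-a^2}$. Then $L=e^{-a^2/2}\cosh(aU)$, and*
$$
D_p=\mathbb E[W\mid Y]+m\tanh(aU)\,e_b,\qquad \Gamma_p=C_t+v\,e_be_b^\top, \tag{1}
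$$
*where the branch variance is*
$$
v=m^2\operatorname{sech}^2(aU)=\frac{\kappa}{L^2}. \tag{2}
$$

Appendix A.1 contains the proof. By Eq. (2), the branch variance exceeds $\kappa$ at exactly those noisy inputs that are more likely under OOD than under ID. Although it is computed from the ID posterior alone, the covariance trace orders noisy inputs just as the likelihood ratio $q_t/p_t$ does.

## 4 Analysis of the two scores

### 4.1 Branch dichotomy with a single threshold

Multiplying by $L$ turns an ID expectation into an OOD expectation. After the within-sheet terms cancel, the gaps take the parallel forms
$$
\Delta_{\mathrm{MSE}}(t)=m^2-\mathbb E_q\big[(1+L)\,v\big],\qquad
\Delta_{\mathrm{spec}}(t)=\mathbb E_q\big[(1-L)\max\{\lambda_K(C_t),v\}\big].
$$
Substituting Eq. (2) into them gives both halves of the theorem.

**Theorem 1 (Branch dichotomy).** *In the two-sheet model, the following hold at every interior noise level.*

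*(i) **Reconstruction.** $\Delta_{\mathrm{MSE}}(t)$ has the sign of $\zeta_t-\zeta_\star$, where $\zeta_\star\in(0,\infty)$ is an absolute constant.*

*(ii) **Covariance spectrum.** $\Delta_{\mathrm{spec}}(t)>0$ for the trace, and for every $K$ with $\lambda_K(C_t)<\omega^2/4$.*

Part (ii) is the spectral statement of Javid et al. Their reconstruction statement asks for thresholds $0<\zeta_-<\zeta_+<\infty$ such that the gap is negative for $\zeta_t\le\zeta_-$ and positive for $\zeta_t\ge\zeta_+$. By part (i), any positive pair with $\zeta_-<\zeta_\star<\zeta_+$ works. Appendix A.2 proves the theorem and shows that $\zeta_-=3/2$ and $\zeta_+=3$ are admissible.

### 4.2 Comparison with the original proof

The reduction to the coordinate $U$ and the expression of both scores through $v$ follow Javid et al., and we rederive them in full. The simplification lies in how the signs are determined.

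| Step | Javid et al. (2026) | This note |
|---|---|---|
| Comparing the noisy laws | Show $\mathbb P(\lvert\xi\rvert<b)>\mathbb P(\lvert\xi+a\rvert<b)$ for standard normal $\xi$ by differentiating in $a$ | Not needed |
| Spectral gap | Identify level sets as centered intervals and integrate over levels, for $v$ and then for its truncation | One nonnegative integrand, Eq. (4) |
| Reconstruction gap | Take limits of two averages under different laws, leaving the sign open between the thresholds | One increasing integrand, Eq. (3), which gives the sign everywhere |

## 5 Related work

**Covariance-based OOD detection.** Shoushtari et al. (2026) use the posterior-covariance spectrum as an OOD score. The two-sheet example and the dichotomy, including its cutoff condition, are due to Javid et al. (2026). We supply a simpler proof and the uniqueness of the threshold.

**Estimation in Gaussian noise.** The $\tanh$ posterior mean of a binary signal is classical (see Guo et al., 2005, Eq. (16)). The $\cosh$ form of a symmetric Gaussian mixture, and the resulting change of measure, are standard in analyses of the EM algorithm (Wu & Zhou, 2019, Eq. (5); Weinberger & Bresler, 2021, Appendix C.1). Equation (2) combines these two known formulas. For general priors, Hatsell and Nolte (1971) express the total posterior variance as the Laplacian of a log-likelihood ratio. Our argument uses the stronger fact that, for two sheets, it is a function of the ratio itself.

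**Monotone likelihood ratios.** Ordering expectations through a monotone likelihood ratio is a classical technique (Lehmann, 1955; Karlin & Rubin, 1956). Subtracting a constant so that two factors share a sign is the usual proof of such orderings and of Chebyshev's association inequality. Equation (4) applies that device to the branch variance.

## 6 Limitations and future work

We derived both halves of the branch dichotomy from one identity between posterior variance and likelihood ratio. Like the original theorem, the result concerns the Bayes denoiser and gives no guarantee for a trained network or its intermediate features. The identity also depends on having two branches with the OOD law midway between them. It would be useful to know which larger mixtures have a spectral score that remains monotone in the likelihood ratio, since the sign check needs only that property.

## Appendix A: Proofs

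Throughout, $\xi=e_b^\top X_0\sim\mathcal N(0,1)$ and $\varphi$ is its density. Thus $U=aS+\xi$, and $U=\xi$ under $q$.

### A.1 Proof of Proposition 1

*Proof.* Observing $X_t$ is equivalent to observing $(Y,U)$. Orthogonal components of $X_0$ are independent, so the pair $(W,Y)$ is independent of $(S,U)$. Its law is the same under $p$ and $q$. Hence $L$ is the ratio of the two densities of $U$, and the ID posterior of $(W,S)$ is the product of the law of $W$ given $Y$ and the law of $S$ given $U$.

Under $p$, the joint density of $(S,U)$ is
$$
\tfrac12\varphi(u-as)=\tfrac12e^{asu}\,e^{-a^2/2}\varphi(u),\qquad s=\pm1 .
$$
Summing over $s$ and dividing by $\varphi(u)$ gives $L=e^{-a^2/2}\cosh(aU)$. Normalizing over $s$ shows that $S$ has posterior mean $\tanh(aU)$, and therefore posterior variance $1-\tanh^2(aU)=\operatorname{sech}^2(aU)=e^{-a^2}/L^2$. Equations (1) and (2) follow. $\square$

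### A.2 Proof of Theorem 1

*Proof. Reconstruction.* By Eq. (1), the residual $X_1-D_p$ is the orthogonal sum of $W-\mathbb E[W\mid Y]$ and $m(S-\tanh(aU))e_b$. The first part has the same law under $p$ and $q$, so it cancels from the gap. The squared norm of the second equals $m^2-v$ under $q$, where $S=0$, and has conditional mean $v$ given $X_t$ under $p$. Since $\mathbb E_p[v]=\mathbb E_q[Lv]$,
$$
\frac{\Delta_{\mathrm{MSE}}(t)}{m^2}
=1-\frac{\mathbb E_q[(1+L)v]}{m^2}
=\mathbb E\Big[1-\operatorname{sech}^2(a\xi)-e^{-a^2/2}\operatorname{sech}(a\xi)\Big]=:F(a). \tag{3}
$$
For each $\xi\ne0$, the last integrand increases strictly and continuously from $-1$ to $1$ as $a$ runs from $0$ to $\infty$. Since it is bounded, $F$ does the same. Thus $F$ has a unique zero $a_\star>0$, and (i) holds with $\zeta_\star=2a_\star$.

*Covariance spectrum.* Put $\lambda=\lambda_K(C_t)$. Since $C_te_b=0$, the spectrum of $\Gamma_p$ is that of $C_t$ with one zero replaced by $v$. Therefore $\mathcal S_K(\Gamma_p)=\mathcal S_{K-1}(C_t)+\max\{\lambda,v\}$. We have $\Delta_{\mathrm{spec}}(t)=\mathbb E_q[(1-L)\,\mathcal S_K(\Gamma_p)]$, and subtracting a constant from the score changes nothing because $\mathbb E_q[1-L]=0$. So Eq. (2) gives
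$$
\Delta_{\mathrm{spec}}(t)=\mathbb E_q\Big[(1-L)\Big(\max\{\lambda,\kappa/L^2\}-\max\{\lambda,\kappa\}\Big)\Big]. \tag{4}
$$
Both factors are nonnegative when $L\le1$ and nonpositive when $L\ge1$, so the integrand is nonnegative. If $\lambda<m^2=\omega^2/4$, both are strictly positive at $U=0$, where $L=e^{-a^2/2}<1$ and $\kappa/L^2=m^2>\max\{\lambda,\kappa\}$. By continuity they remain positive near $U=0$, so $\Delta_{\mathrm{spec}}(t)>0$. The trace is the case $K=d$, for which $\lambda=0$. $\square$

**Remark 1 (Explicit thresholds).** Equation (3) also yields the original reconstruction statement without taking limits, because
$$
1-\frac1a-e^{-a^2/2}\;\le\;F(a)\;\le\;1-2e^{-a^2}.
$$
The lower bound uses $\varphi\le\frac12$, $\int_{\mathbb R}\operatorname{sech}^2(au)\,du=2/a$, and $\operatorname{sech}\le1$. The upper bound is Jensen's inequality applied to $F(a)=1-e^{-a^2}\,\mathbb E_q[L^{-2}+L^{-1}]$, with $\mathbb E_q[L]=1$. Since $9/16<\log2$, the upper bound is negative for $a\le3/4$. Since $9/8>\log3$, the lower bound is positive for $a\ge3/2$. Hence $3/2<\zeta_\star<3$.
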